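# Parallel Bayesian Optimization Reaches Every Sequential Satisficing Level with Polynomially Many Workers in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a search space is too large for its optimum to be found, Bayesian optimization aims at a satisficing value and uses parallel workers to reach it sooner. We determine, in the worst case, how many rounds this takes when the number of workers is a sufficiently large polynomial. Consider any Gaussian prior on $N$ points, with Gaussian width $w$, and any sequential algorithm that makes $n$ queries and whose output carries $R\le\log N$ nats about the objective. For every fixed $\epsilon>0$, we prove that $M=\mathrm{poly}(n)$ workers making noisy evaluations attain the same expected value, up to $\epsilon w$, in $O(1+R/\log M)$ rounds. A tree prior shows that this order is optimal. The theorem assumes nothing about the kernel, dimension, information gain or information ratio, and it applies when the attainable value is far below the optimum. The proof turns the sequential algorithm into an elimination procedure that needs a little advice about the future, and removes the advice by Gaussian transportation. Generic chaining then makes the loss relative to $w$. Discounted and undiscounted regret bounds follow.

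## 1. Introduction

In many applications of Bayesian optimization (BO), evaluations are slow and the candidates vastly outnumber the budget. Russo and Van Roy [2] proposed learning a satisficing target in place of the optimum, and Arumugam and Van Roy [3] computed such targets by rate-distortion methods. Song and Jiang [1] combined this idea with Gaussian processes (GPs) and parallel workers. Their premise is that a target requiring few bits should be reachable in little time, and that more workers should shorten this time. Their regret bounds contain information ratios that are not estimated, so the saving in rounds is left undetermined.

Other analyses of parallel BO use the maximum information gain of the kernel [4-6]. In the frequentist setting, Takeno and Iwazaki [7] obtain an additive dependence on the batch size, and elimination methods achieve near-minimax regret in very few batches [8, 9]. These bounds become informative once the information gain is sublinear in the budget, which roughly means that the function can be learned everywhere. Satisficing is intended for the opposite situation. Results on limited adaptivity in stochastic covering [12] do compare with the best sequential policy, but they rely on submodularity.

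Two works address the large-domain regime directly. Wüthrich, Schölkopf and Krause [10] show that $n$ noiseless evaluations of a centered GP on $N$ points obtain roughly a fraction $\sqrt{\log n/\log N}$ of the expected maximum. This is sharp for independent values, but correlation can allow much more. Addario-Berry and Maillard [11] find the exact efficiently attainable value for the continuous random energy model, a GP with a built-in tree. Their algorithm descends the tree in blocks and is naturally parallel. For a general prior there is no given tree, and a good algorithm may use each answer to choose its next query for far more than $\log N$ steps.

We show that such long chains of adaptivity are never needed, provided that one accepts a slightly lower satisficing level and has polynomially many workers. The contributions are as follows.

(i) We transform any sequential algorithm into a parallel one with the same output distribution. Each batch consists of independent posterior samples of a satisficing target.

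(ii) We prove that $O(1+R/\log M)$ rounds suffice for a loss of $\epsilon w$ (Theorem 1). For example, on $2^d$ points and at a polynomially bounded noise-to-signal ratio, every level attainable with $\mathrm{poly}(d)$ sequential queries is attainable, up to $\epsilon w$, in $O(d/\log d)$ rounds of $\mathrm{poly}(d)$ evaluations. To our knowledge, no such guarantee was known for general Gaussian priors.

(iii) We show that order $R/\log M$ rounds can be necessary (Theorem 3).

Several ingredients are borrowed. Querying everything that is currently likely to matter, all in one round, resembles the attack of Mahmoody, Moran and Vadhan on time-lock puzzles [13]. Simulated observations are common in parallel BO [19]. The coordinatewise coupling is due to Marton [15] and Talagrand [14], and discarding the cheapest residue class of scales is Baker's shifting technique [17]. Our auxiliary Lemma 4 is in the spirit of comparisons between function values and linear information [20]. The new step is the round compression in Lemma 2 and Proposition 1.

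Section 2 sets up the problem and Section 3 collects known tools. Section 4 describes the construction, and Section 5 states its guarantees. Section 6 gives the lower bound and Section 7 concludes. All proofs are in the appendix.

## 2. Problem formulation

Let $|\mathcal X|=N$. Every Gaussian prior on $\mathcal X$ can be written as

$$f(x)=m(x)+\langle\phi(x),\theta\rangle,\qquad \theta\sim N(0,I_D),\tag{1}$$

where the vectors $\phi(x)$ span $\mathbb R^D$, so that $f$ and $\theta$ determine each other. The prior is known. An *evaluation* at $x$ returns $f(x)$ plus independent $N(0,\eta^2)$ noise, with $\eta\ge0$. Let $x_*$ maximize $f$, and put

$$w=\mathbb E\max_x\langle\phi(x),\theta\rangle,\quad \sigma=\max_x\|\phi(x)\|,\quad \bar\sigma=\max\{\sigma,\eta\},\quad \kappa=\max\{1,\bar\sigma/w\}.$$

We assume $w>0$. For a centered prior, $w=\mathbb Ef(x_*)$, so losing $\epsilon w$ in value adds $\epsilon$ to the normalized regret considered in [10]. Logarithms are natural.

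A *parallel algorithm* with $M$ workers makes $M$ evaluations per round, chosen using the results of earlier rounds, and finally recommends a point.

A *linear $(K,b)$-algorithm* has a random seed $\omega$ independent of $\theta$ and runs for at most $K$ rounds. In each round it chooses at most $b$ vectors $v\in\mathbb R^D$, using the seed and earlier answers, and observes the numbers $\langle v,\theta\rangle$ exactly. It draws its output from a distribution determined by the seed and the answers.

An *$n$-step benchmark* is a linear $(n,1)$-algorithm with output $\tilde x\in\mathcal X$. Its *rate* is

$$R=\mathbb I(\tilde x;f\mid\omega)\le\log N.\tag{2}$$

Every sequential BO policy with $n$ evaluations is a benchmark, since its noise can be placed in the seed. This includes the Bayes-optimal policy. We do not assume that the regret $\mathrm{SR}=\mathbb E[f(x_*)-f(\tilde x)]$ is small.

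## 3. Gaussian processes revisited

*3.1 Measurements and information*

Suppose orthonormal vectors $u_1,u_2,\dots$ are chosen one at a time, using an independent seed and the earlier coordinates $\langle u_s,\theta\rangle$. By rotation invariance, these coordinates are independent standard normals. Given those observed so far, $\theta$ remains standard Gaussian on the orthogonal complement.

We use two known inequalities. The first is Talagrand's transportation inequality [14]. If a real random variable $\xi$ has law $\mu$ and continuous distribution function $G$, and $\Phi$ is the standard normal distribution function, then

$$\mathbb E\big(\xi-\Phi^{-1}(G(\xi))\big)^2\le2\,\mathrm{KL}\big(\mu\,\|\,N(0,1)\big).\tag{3}$$

The second is due to Russo and Zou [18]. For any random point $x\in\mathcal X$ and any map $z:\mathcal X\to\mathbb R^D$,

$$\mathbb E\langle z(x),\theta\rangle\le\max_{x'}\|z(x')\|\,\sqrt{2\,\mathbb I(x;\theta)}.\tag{4}$$

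*3.2 Majorizing measures*

Talagrand's majorizing measure theorem [16] gives a universal constant $C_0\ge1$ and successively finer partitions $\mathcal A_0=\{\mathcal X\},\mathcal A_1,\dots$ of $\mathcal X$, with $|\mathcal A_j|\le2^{2^j}$, such that

$$\max_x\sum_{j\ge0}2^{j/2}\Delta_j(x)\le W:=C_0w.\tag{5}$$

Here $A_j(x)$ is the cell of $\mathcal A_j$ containing $x$, and $\Delta_j(x)$ is the Euclidean diameter of $\phi(A_j(x))$.

## 4. Parallel satisficing by round compression

*4.1 Elimination by replaying the benchmark*

Fix the benchmark's seed, and write $v_1,\dots,v_n$ for its queries. Let the *label* $\ell$ be a function of $\tilde x$, let $c$ be a function of $\ell$, and attach a vector $y(l)\in\mathbb R^D$ to each value $l$ of $\ell$. The basic case is $\ell=\tilde x$ and $y=\phi$, with $c$ constant.

We first define a thought experiment. Draw $\theta$ and run the benchmark to obtain $\ell$. Then reveal information to an observer as in Algorithm 1. The *record* is everything revealed so far. It includes coordinates $\xi_s=\langle u_s,\theta\rangle$ in a growing orthonormal family. To *cover* a subspace means to extend this family minimally until its span contains the subspace, revealing the new coordinates one at a time. Ties are resolved by fixed measurable rules.

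For a list $L$ of labels, let $E_L$ be the span of the top $\min\{b,D\}$ eigenvectors of

$$\Sigma_L=\frac1{|L|}\sum_{l\in L}y(l)y(l)^\top .$$

---

**Algorithm 1** Replay with elimination

---

**Input:** elimination factor $B\ge1$, width $b\in\mathbb N$

1. Reveal $c$. Let $L$ list all values of $\ell$. Cover $E_L$ (*measured* coordinates).
2. **For** $t=1,\dots,n$, perform lines 3-6.
3. Let $p$ be the law of $\ell$ given the record. Set $S=\{l\in L:p(l)>B/|L|\}$.
4. Reveal whether $\ell\in S$ (a *test*).
5. If $\ell\in S$, set $L=S$, cover $E_L$ (*measured* coordinates), and return to line 3.
6. Cover the span of $v_t$ (at most one *simulated* coordinate).
7. After the loop, cover $\mathbb R^D$ (*idle* coordinates).

---

The record determines the benchmark's earlier answers, so $v_t$ is known at line 6. Each positive test shrinks the list by a factor greater than $B$. After a negative test, no remaining label is very likely. The simulated coordinate is orthogonal to the principal directions of the list, so it contributes little value.

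Let $\mathcal F_{s-1}$ be the record just before $\xi_s$ is revealed, let $\mathcal F_D$ be the final record, and let $G_s$ be the distribution function of $\xi_s$ given $\mathcal F_{s-1}$. An agent is given an input $c'$ distributed as $c$, and can measure an independent standard Gaussian vector $g$. It *executes* the replay as follows.

- It draws test outcomes, simulated coordinates and idle coordinates privately, from their conditional laws given the record.
- It sets each measured coordinate to $\xi_s=G_s^{-1}(\Phi(\langle u_s,g\rangle))$.
- It draws an output $\ell'$ from the law of $\ell$ given the final record.

All vectors needed to cover $E_L$ are known as soon as $L$ is. Each list therefore costs one round.

The tests depend on the benchmark's eventual output, so they act as advice about the future and make $G_s$ differ from $\Phi$. However, the time of a positive test takes only $\log(n+1)$ nats to describe, while the test removes $\log B$ nats from the list. If $B$ is a large power of $n$, the advice is a small fraction of the progress.

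*4.2 Coarse-to-fine refinement and Thompson sampling batches*

A single replay gives a loss relative to $\sigma\sqrt{\log N}$, which can greatly exceed $w$. We therefore choose levels $j_1<j_2<\cdots$ and execute one replay for each label $A_{j_i}(\tilde x)$, taking the previous label as input. Between replays we shift $\theta$ by a known vector to make it independent of that input.

Finally, we replace each round of exact measurements by $M$ noisy evaluations. The current target is the output that the remaining rounds would produce, and every worker evaluates an independent sample from its posterior distribution. This is the sampling rule of synchronous satisficing Thompson sampling [1], with our targets in place of the Blahut-Arimoto targets.

## 5. Theoretical analysis

*5.1 Round compression with linear measurements*

For a finite-valued random variable $c$, write $\pi(a)=\mathbb P(c=a)$. The first lemma bounds the cost of removing advice.

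**Lemma 1.** Let $\omega$ be independent of $\theta$. Let $c$ and $J$ be finite-valued random variables with arbitrary dependence on $(\omega,\theta)$, where $J$ takes at most $Q$ values. Let $(u_s)_{s\le D}$ be a random orthonormal basis and $\xi_s=\langle u_s,\theta\rangle$. Suppose a filtration satisfies

$$\sigma(\omega,c,\xi_1,\dots,\xi_s)\subseteq\mathcal F_s\subseteq\sigma(\omega,c,J,\xi_1,\dots,\xi_s),$$

and $u_s$ is $\mathcal F_{s-1}$-measurable. Then the distribution function $G_s$ of $\xi_s$ given $\mathcal F_{s-1}$ is almost surely continuous. Put $\zeta_s=\Phi^{-1}(G_s(\xi_s))$ and $\bar g=\sum_s\zeta_su_s$. Then $\zeta_s$ is standard normal and independent of $\mathcal F_{s-1}$, the vector $\bar g$ is standard Gaussian and independent of $\mathcal F_0$, and

$$\mathbb E\big[\|\bar g-\theta\|^2\mid c\big]\le2\log\frac Q{\pi(c)}.\tag{6}$$

**Lemma 2.** In Section 4.1, suppose $\ell$ takes at most $B^K$ values, where $K\ge1$ is an integer, and $\|y(\ell)\|\le\Delta(c)\le\Delta_{\max}$. Then the executed replay is a linear $(K,b)$-algorithm, $(c',\ell')$ has the law of $(c,\ell)$, and

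$$\mathbb E\langle y(\ell'),g\rangle\ge\mathbb E\langle y(\ell),\theta\rangle-\mathbb E\left[\Delta(c)\sqrt{2\log\frac{(n+1)^{K-1}}{\pi(c)}}\right]-\Delta_{\max}(n+K)\sqrt{\frac Bb}.\tag{7}$$

The next lemma allows one replay to follow another.

**Lemma 3.** Suppose a linear algorithm has a finite-valued output $c$. Without further measurements, it can compute a vector $h$ such that $\theta+h$ is standard Gaussian and independent of $c$, and $\mathbb E[\|h\|^2\mid c]\le2\log(1/\pi(c))$.

Combining these lemmas along the partitions in (5) gives the following.

**Proposition 1.** Let $q\ge1$ and $B\ge(n+1)^{4^q}$ be integers. For every $n$-step benchmark of rate $R$, there is a linear $(K,B^2)$-algorithm whose output $x'$ has the law of $\tilde x$, with

$$K\le\min\left\{n,\ 1+\frac{12q^2R}{\log B}\right\},\qquad \mathbb Ef(x')\ge\mathbb Ef(\tilde x)-\frac{17W}q.\tag{8}$$

*5.2 Regret analysis of the parallel algorithm*

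**Lemma 4.** For every linear $(K,b)$-algorithm with output $x'$, there is a $K$-round parallel algorithm with $M$ workers whose output $\hat x$ satisfies

$$\mathbb Ef(\hat x)\ge\mathbb Ef(x')-2\bar\sigma Kb/\sqrt M.$$

The output and every evaluated point have the law of $x'$.

We can now state the main result.

**Theorem 1.** (Parallel satisficing) There is a universal constant $C$ with the following property. Take any Gaussian prior, any $n$-step benchmark of rate $R$, any $\epsilon\in(0,1)$, and any

$$M\ge(2\kappa n)^{2^{C/\epsilon}}.$$

There is a $K$-round parallel algorithm with $M$ workers, whose output $\hat x$ has the law of $\tilde x$, such that

$$K\le1+\frac{C\,R}{\epsilon^2\log M},\qquad \mathbb E[f(x_*)-f(\hat x)]\le\mathrm{SR}+\epsilon w.\tag{9}$$

A single replay gives a trade-off with explicit constants.

**Theorem 2.** (Explicit trade-off) Let $K\ge1$ be an integer, let $\delta\in(0,1]$, and let $M\ge5000\,(\bar\sigma/\sigma)^2(n/\delta)^6N^{2/K}$. For every $n$-step benchmark, some parallel algorithm with $M$ workers and at most $K$ rounds satisfies

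$$\mathbb E[f(x_*)-f(\hat x)]\le\mathrm{SR}+\sigma\sqrt{2(K-1)\log(n+1)}+\delta\sigma.\tag{10}$$

For $K=1+\lfloor\epsilon^2\log N/\log(n+1)\rfloor$, the middle term is at most $\epsilon\sigma\sqrt{2\log N}$, and $N^{2/K}\le(n+1)^{2/\epsilon^2}$. Thus the exponent in Theorem 1 improves to $O(\epsilon^{-2})$ whenever $w$ is of order $\sigma\sqrt{\log N}$.

Now let all workers evaluate $\hat x$ after the last round of Theorem 1. Let $r_t$ be the average of $f(x_*)-f(x)$ over the points evaluated in round $t$.

**Corollary 1.** (Discounted and undiscounted regret) With $K$ as in (9), for every $\gamma\in[0,1)$ and $T\ge1$,

$$\mathbb E\sum_{t\ge1}\gamma^{t-1}r_t\le2wK+\frac{\mathrm{SR}+\epsilon w}{1-\gamma},\qquad \mathbb E\sum_{t=1}^Tr_t\le2wK+T(\mathrm{SR}+\epsilon w).\tag{11}$$

Like the bounds in [1], these have an information term and a distortion term. Here the information term is $O_\epsilon(w(1+R/\log M))$ and contains no information ratio.

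Variable evaluation times are easy to accommodate if evaluations can be cancelled. Suppose the durations have mean $\tau$ and are independent of everything else. Launch $2M$ evaluations per round and keep the first $M$ to finish. The $M$-th smallest duration is at most the sum of all durations divided by $M+1$, so each round takes expected time at most $2\tau$.

## 6. Case study: a hierarchical prior

Let $\mathcal X$ be the leaves of a binary tree of depth $d\ge2$. Give the edges independent $N(0,1)$ weights, and let $f(x)$ be the sum along the path to $x$. This is the branching random walk, the simplest model covered by [11]. Its width satisfies $w\le d\sqrt{2\log2}$.

The greedy benchmark starts at the root, measures the difference between the two outgoing edges, and follows the larger one. It has $n=d$, rate $R=d\log2$, and expected value $d/\sqrt\pi$. By Lemma 4, $\mathrm{poly}(d)$ sequential evaluations at a fixed noise level come within $1$ of this value.

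**Theorem 3.** (Lower bound on rounds) For this prior and any $\eta\ge0$, every $K$-round parallel algorithm with $M$ workers satisfies

$$\mathbb Ef(\hat x)\le2\sqrt{dK\log(2Md)}.\tag{12}$$

If $M\ge d$, coming within $w/4$ of the greedy benchmark therefore requires $K\ge R/(192\log M)$.

Hence, for each fixed $\epsilon\le1/4$, the number of rounds in Theorem 1 is optimal in the worst case up to a constant factor.

## 7. Conclusions

Under any Gaussian prior, a satisficing level that can be reached sequentially can be reached, up to $\epsilon w$, by polynomially many workers in $O(1+R/\log M)$ rounds. This gives a precise form to the premise of [1]: the time needed to reach an attainable target is bounded by its rate, with each round accounting for order $\log M$ nats.

The result concerns evaluations and rounds. It assumes that the conditional distributions in the construction can be sampled, and it does not claim computational efficiency. It also does not analyze the Blahut-Arimoto targets of [1]. The polynomial has large degree, and we do not know whether that degree must grow as $\epsilon$ decreases.

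## Appendix. Proofs

*A.1. Proofs for round compression*

**Proof of Lemma 1.** Write $u_s=U_s(\omega,c,J,\xi_1,\dots,\xi_{s-1})$. After changing these functions on arguments that almost surely do not occur, we may assume that they always produce an orthonormal basis.

For fixed $(a,j)$, let $\xi^{a,j}$ be the coordinates obtained by applying these rules to $\theta$ with $(c,J)$ frozen at $(a,j)$. By Section 3.1, $\xi^{a,j}$ is standard Gaussian and independent of $\omega$. It equals $\xi$ on the event $\{c=a,J=j\}$. So for every $\psi\ge0$,

$$\mathbb E[\psi(\omega,J,\xi)\mathbf 1_{c=a}]\le\sum_j\mathbb E\,\psi(\omega,j,\xi^{a,j}).$$

Given $c=a$, the law of $(\omega,J,\xi)$ therefore has density at most $Q/\pi(a)$ with respect to the product of the law of $\omega$, the uniform law on the values of $J$, and $N(0,I_D)$. Its relative entropy is at most $\log(Q/\pi(a))$. The chain rule gives

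$$\sum_s\mathbb E\Big[\mathrm{KL}\big(\mathrm{law}(\xi_s\mid\omega,c,J,\xi_{<s})\,\|\,N(0,1)\big)\,\Big|\,c\Big]\le\log\frac Q{\pi(c)}.$$

By convexity, this remains true for the laws of $\xi_s$ given the smaller $\sigma$-fields $\mathcal F_{s-1}$. These laws thus have densities, and $\zeta_s$ is standard normal given $\mathcal F_{s-1}$. Since $\|\bar g-\theta\|^2=\sum_s(\zeta_s-\xi_s)^2$, inequality (3) gives (6).

For fixed $v\in\mathbb R^D$, the process

$$\exp\Big(\sum_{s\le k}\big(\mathrm i\,\zeta_s\langle v,u_s\rangle+\tfrac12\langle v,u_s\rangle^2\big)\Big),\qquad k=0,\dots,D,$$

is a bounded martingale. Taking $k=D$ gives $\mathbb E[e^{\mathrm i\langle v,\bar g\rangle}\mid\mathcal F_0]=e^{-\|v\|^2/2}$. ∎

**Proof of Lemma 2.** We first analyze the thought experiment, writing $y=y(\ell)$.

*Advice.* The list always contains $\ell$, and $|S|<|L|/B$. After $k\ge1$ positive tests, $1\le|L|<B^{K-k}$. There are therefore at most $K-1$ positive tests, at most $K$ lists, and fewer than $n+K$ tests in all.

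Let $J$ specify, for each of the $K-1$ possible positive tests, the value of $t$ at which it occurs, or that it does not occur. Then $J$ takes at most $Q=(n+1)^{K-1}$ values and determines all test outcomes. Lemma 1 applies to the record. By (6) and conditional Cauchy-Schwarz,

$$\mathbb E\langle y,\theta\rangle\le\mathbb E\sum_s\zeta_s\langle u_s,y\rangle+\mathbb E\Big[\Delta(c)\sqrt{2\log(Q/\pi(c))}\Big].\tag{13}$$

The type of coordinate $s$ is $\mathcal F_{s-1}$-measurable. We split the sum by type.

*Idle coordinates.* Fix a label $l$ and run Algorithm 1 on $\theta$, supplying $c$ and the test outcomes as if $\ell=l$. Define $p$ to be any probability vector on impossible records. This is an ordinary adaptive measurement procedure, so its coordinates are independent standard normals.

The weight $\mathbb P(\ell=l\mid\theta)$ depends only on the benchmark's answers, and these are determined before line 7. Weighting by it thus leaves each idle coordinate standard normal given its predecessors. Hence an idle $\xi_s$ is standard normal given $\mathcal F_{s-1}$ and $\ell$. In particular $\zeta_s=\xi_s$, and the idle terms in (13) have mean zero.

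*Simulated coordinates.* Just before a test, let $u$ be the vector that line 6 would add if the test were negative, or $u=0$ if none would be added. The record determines $u$, and $u\perp E_L$. Since $\operatorname{tr}\Sigma_L\le\Delta_{\max}^2$, we have $u^\top\Sigma_Lu\le\Delta_{\max}^2/b$. Given the record before the test,

$$\mathbb E\big[\mathbf 1_{\ell\notin S}\langle u,y\rangle^2\mid\text{record}\big]=\sum_{l\in L\setminus S}p(l)\langle u,y(l)\rangle^2\le B\,u^\top\Sigma_Lu\le\frac{B\Delta_{\max}^2}b.$$

Every simulated coordinate directly follows its own negative test. Summing over tests gives

$$\mathbb E\sum_{s\text{ simulated}}\langle u_s,y\rangle^2\le(n+K)B\Delta_{\max}^2/b.$$

Also $\mathbb E\sum_{s\text{ simulated}}\zeta_s^2\le n$, because the types are predictable. By Cauchy-Schwarz, the simulated terms contribute at most $\Delta_{\max}(n+K)\sqrt{B/b}$.

It follows that $\mathbb E\sum_{s\text{ measured}}\zeta_s\langle u_s,y\rangle$ is at least the right side of (7).

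*Execution.* The agent's record depends on $g$ only through the measured coordinates already entered in it. Given that record, $g$ is standard Gaussian on their orthogonal complement, which contains the next measured vector $u_s$. Thus $\langle u_s,g\rangle$ is conditionally standard normal, and the entry $\xi_s$ has distribution function $G_s$.

By induction, the agent's record and output have the same joint law as in the thought experiment. On measured coordinates $\zeta_s=\langle u_s,g\rangle$, so

$$\mathbb E[g\mid\text{record},\ell']=\sum_{s\text{ measured}}\zeta_su_s.$$

This proves (7). Each list uses one round of at most $b$ measurements. ∎

**Proof of Lemma 3.** Put all of the algorithm's randomness in its seed $\omega$. Orthonormalize its queries in order, and complete them to a basis by a fixed rule. Apply Lemma 1 with $Q=1$ and $\mathcal F_s=\sigma(\omega,c,\xi_{\le s})$, and set $h=\bar g-\theta$. This gives the distributional claims and the bound.

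Once the queries are exhausted, $c$ is determined by $\omega$ and the earlier coordinates. The remaining coordinates therefore have $G_s=\Phi$ and $\zeta_s=\xi_s$. So $h$ depends only on the seed and the answers. ∎

**Proof of Proposition 1.** If $1+12q^2R/\log B\ge n$, use the benchmark itself. Assume otherwise. Let $j_*$ be the least integer $\ge1$ with $2^{j_*}\ge2q^2R$.

The new algorithm first draws the benchmark's seed $\omega$. Put $\phi_j=\mathbb E[\phi(\tilde x)\mid A_j(\tilde x),\omega]$. This vector lies in the convex hull of $\phi(A_j(\tilde x))$. Hence, for $j'\ge j$, both $\|\phi_{j'}-\phi_j\|$ and $\|\phi(\tilde x)-\phi_j\|$ are at most $\Delta_j(\tilde x)\le W2^{-j/2}$.

Apply (4) given $\omega$, and average using Jensen's inequality. This yields

$$\mathbb E\langle\phi(\tilde x)-\phi_{j_*},\theta\rangle\le W2^{-j_*/2}\sqrt{2R}\le W/q.\tag{14}$$

The rest of the construction is conditional on $\omega$.

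*Levels.* By (5), some residue class $\mathcal C$ modulo $q$ satisfies

$$\sum_{j\in\mathcal C}2^{j/2}\,\mathbb E\Delta_j(\tilde x)\le W/q.\tag{15}$$

Let $j_B$ be the largest integer with $2^{2^{j_B}}\le B$. Then $j_B\ge2q$. Set $j_0=0$.

If $j_*\le j_B$, use the single level $j_1=j_*$. Otherwise, let $j_1$ be the largest member of $\mathcal C$ that is at most $j_B$, and set $j_i=\min\{j_{i-1}+q,j_*\}$ until $j_*$ is reached. For $i\ge2$, we then have $j_i>j_B$, $j_{i-1}>q$ and $j_{i-1}\in\mathcal C$.

*Construction.* Stage $i$ executes the replay with

$$\ell=A_{j_i}(\tilde x),\quad c=A_{j_{i-1}}(\tilde x),\quad y_i=\phi_{j_i}-\phi_{j_{i-1}},\quad b=B^2,\quad K_i=\left\lceil\frac{2^{j_i}\log2}{\log B}\right\rceil.$$

Its input is the output of stage $i-1$. It measures $g_i=\theta+h_i$, where $h_1=0$ and $h_i$ comes from applying Lemma 3 to the first $i-1$ stages together. As $h_i$ is known, a measurement of $g_i$ costs one measurement of $\theta$. Each stage uses fresh randomness.

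By induction, Lemma 2 applies at every stage, and the outputs are nested cells with the correct law. Finally, draw $x'$ from the law of $\tilde x$ given the last cell. Then $x'$ has the law of $\tilde x$, so $\mathbb Em(x')=\mathbb Em(\tilde x)$.

Let $y_i'$ be the value of $y_i$ at the cell produced in stage $i$. Given $\theta$ and these cells, $\phi(x')$ has mean $\phi_0+\sum_iy_i'$. Since $\mathbb E\langle\phi_0,\theta\rangle=0$, it remains to compare $\mathbb E\langle y_i',\theta\rangle$ with $\mathbb E\langle y_i,\theta\rangle$.

*Rounds.* We have $K_1=1$. For $i\ge2$, the quantity inside the ceiling exceeds $1$, so $K_i\le2^{j_i+1}\log2/\log B$. If a second stage exists, then $j_*>1$ and $2^{j_*}<4q^2R$. In either case,

$$\sum_iK_i\le1+\frac{12q^2R}{\log B}<n.$$

*Loss.* The last terms of (7) sum to at most

$$2nB^{-1/2}\sum_{j\ge0}W2^{-j/2}\le4W/q,\tag{16}$$

because $\sqrt B\ge2nq$. Stage 1 has no other loss.

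Consider a stage $i\ge2$ and write $j=j_{i-1}$. Since $j_i\le j+q$ and $\log B\ge4^q\log(n+1)$,

$$(K_i-1)\log(n+1)\le2^j\log2.$$

Put $Z=\max\{0,\log(2^{-2^j}/\pi(c))\}$. Then $\log(1/\pi(c))\le2^j\log2+Z$, and $\mathbb EZ\le2^{-2^j}\,\mathbb E[1/\pi(c)]\le1$.

Two losses remain: the transportation term in (7), and the term $\mathbb E\langle y_i',h_i\rangle$ from replacing $g_i$ by $\theta$. Using Lemma 3 for the second, each is at most

$$\mathbb E\Big[\Delta_j(\tilde x)\sqrt{2^{j+2}\log2+2Z}\Big]\le2\cdot2^{j/2}\,\mathbb E\Delta_j(\tilde x)+\sqrt2\,W2^{-j/2}.$$

By (15), their total over all stages is at most

$$\frac{4W}q+2\sqrt2\,W\sum_{j>q}2^{-j/2}\le\frac{12W}q.\tag{17}$$

Average (16) and (17) over $\omega$ and add (14). The total loss is at most $17W/q$. ∎

*A.2. Proofs of the regret bounds*

**Proof of Lemma 4.** By adding noise and discarding the original readings, assume that the noise variance is $\bar\sigma^2$. Let $\mathcal G$ be the agent's knowledge before round $k$. Given $\mathcal G$, the vector $\theta$ is Gaussian with covariance at most $I$.

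We maintain a target $\tilde x_k$ that is the output of a linear $(K-k+1,b)$-algorithm whose rules and seed are known to the agent. Initially $\tilde x_1=x'$. Let $z=U^\top\theta$ be this algorithm's first round of measurements.

*One round.* Draw $x_1,\dots,x_M$ independently from the law of $\tilde x_k$ given $\mathcal G$, and evaluate them. Call the resulting knowledge $\mathcal G'$, and put

$$\mu=\mathbb E[\theta\mid\mathcal G'],\qquad \rho=\mathbb E[\theta\mid\mathcal G',z]-\mu.$$

Given $\mathcal G'$, the vector $\rho$ is a known linear function of $U^\top(\theta-\mu)$. It is centered Gaussian, its covariance $\Lambda$ has rank at most $b$, and it is independent of $\theta-\rho$. Also $U^\top\rho=U^\top(\theta-\mu)$.

Draw an independent $\rho'\sim N(0,\Lambda)$ and define $\theta'=\theta-\rho+\rho'$. Let $\tilde x_{k+1}$ be the output of the current linear algorithm run on $\theta'$. Its first answers $U^\top\theta'=U^\top(\mu+\rho')$ are known. Its later measurements are affine functions of $\theta$ with known coefficients. Thus $\tilde x_{k+1}$ is the output of a linear algorithm with one round fewer. After $K$ rounds, the agent can draw the target itself and returns it.

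*Loss.* Given $\mathcal G'$, the triples $(\theta',\rho',\tilde x_{k+1})$ and $(\theta,\rho,\tilde x_k)$ have the same law, and $\rho$ is independent of the first triple. The law of the target is therefore preserved. Since $\theta=\theta'+\rho-\rho'$,

$$\mathbb Ef(\tilde x_k)-\mathbb Ef(\tilde x_{k+1})=\mathbb E\langle\phi(\tilde x_k),\rho\rangle\le\sqrt{b\;\mathbb E\big[\phi(\tilde x_k)^\top\Lambda\phi(\tilde x_k)\big]}.\tag{18}$$

For the inequality, write $\rho=\Lambda^{1/2}\chi$, with $\chi$ standard Gaussian on the range of $\Lambda$, and use Cauchy-Schwarz.

Condition on $\mathcal G$. For fixed points $x_0,\dots,x_M$, let $\Omega$ be the precision matrix of their noisy evaluations, and let $\Omega'$ be the precision matrix when $z$ is also given. The two covariance matrices differ by a positive semidefinite matrix of rank at most $b$, and both dominate $\bar\sigma^2I$. So $0\preceq\Omega'-\Omega\preceq\bar\sigma^{-2}I$ with rank at most $b$, and $\operatorname{tr}(\Omega'-\Omega)\le b/\bar\sigma^2$.

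The variances of evaluation $0$ given the others, without and with $z$, are $1/\Omega_{00}$ and $1/\Omega'_{00}$. Both are at most $2\bar\sigma^2$. Hence

$$\phi(x_0)^\top\Lambda\phi(x_0)=\frac1{\Omega_{00}}-\frac1{\Omega'_{00}}\le4\bar\sigma^4(\Omega'-\Omega)_{00}.$$

These quantities depend on the locations but not on the observed values. Given $\mathcal G$, the points $x_0=\tilde x_k,x_1,\dots,x_M$ are i.i.d. By exchangeability, the right side has mean at most $4\bar\sigma^2b/(M+1)$. By (18), each round loses at most $2\bar\sigma b/\sqrt M$. ∎

**Proof of Theorem 1.** Put $q=\lceil34C_0/\epsilon\rceil$ and $B=\lfloor M^{1/8}\rfloor$. For a large enough universal $C$, the hypothesis gives $M\ge(2\kappa n)^{8\cdot4^q}$. Then $B\ge(n+1)^{4^q}$ and $\log B\ge(\log M)/16$.

Proposition 1 gives a linear algorithm with loss at most $\epsilon w/2$ and $K\le\min\{n,1+192q^2R/\log M\}$. Lemma 4 adds a loss of at most

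$$\frac{2\kappa w\,nB^2}{\sqrt M}\le\frac{2\kappa n}{M^{1/4}}\,w\le2^{-q}w\le\frac{\epsilon w}2.$$

Both steps preserve the law of the output. ∎

**Proof of Theorem 2.** If $K\ge n$, apply Lemma 4 to the benchmark. Otherwise, condition on the seed and apply Lemma 2 with $\ell=\tilde x$, constant $c$, $y=\phi$, $B=N^{1/K}$, and $b=\lceil16n^2B/\delta^2\rceil\le17n^2B/\delta^2$.

The loss in (7) is at most $\sigma\sqrt{2(K-1)\log(n+1)}+\delta\sigma/2$. Lemma 4 adds at most $2\bar\sigma nb/\sqrt M\le\delta\sigma/2$. The law of the output is unchanged, so the prior mean contributes no loss. ∎

**Proof of Corollary 1.** By symmetry of $\theta$, every random point $x$ satisfies $|\mathbb E\langle\phi(x),\theta\rangle|\le w$. In the first $K$ rounds, each evaluated point has the law of $\tilde x$, so its expected regret is at most $\mathrm{SR}+2w$. In later rounds the expected regret is at most $\mathrm{SR}+\epsilon w$. Summing proves (11). ∎

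*A.3. Proof of the lower bound*

**Proof of Theorem 3.** Strengthen each evaluation so that it reveals every edge weight on its path. The revealed edges always form a subtree containing the root. The path to $\hat x$ thus consists of consecutive segments first revealed in rounds $1,\dots,K$, of lengths $d_k\ge0$, followed by an unrevealed part. The unrevealed part has conditional mean zero.

A nonempty segment $k$ is an initial piece of the previously unrevealed part of a path evaluated in round $k$. There are at most $Md$ such pieces, and they are fixed before that round's answers arrive. The sum along each piece, divided by the square root of its length, is conditionally standard normal. Let $Z_k$ be the largest absolute value of these normalized sums, or zero if there are none.

A standard normal $Z$ has $\mathbb Ee^{Z^2/4}=\sqrt2$, so Jensen's inequality gives $\mathbb EZ_k^2\le4\log(2Md)$. Since $\sum_kd_k\le d$,

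$$\mathbb Ef(\hat x)\le\mathbb E\sum_k\sqrt{d_k}\,Z_k\le\sqrt{d\sum_k\mathbb EZ_k^2}\le2\sqrt{dK\log(2Md)}.$$

Finally, $d/\sqrt\pi-w/4\ge d/4$. Reaching this value requires $K\ge d/(64\log(2Md))$, which is at least $R/(192\log M)$ when $M\ge d\ge2$. ∎
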